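\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\thetap}{\theta_{\rP}}
\newcommand{\thetan}{\theta_{\rN}}
\newcommand{\nun}{n_{\rU}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}

\title{Unlabeled Data Can Be Indispensable for\\
Distribution-Free AUC Optimization over Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

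\begin{abstract}
Some semi-supervised methods for maximizing the area under the ROC curve (AUC)
aim to benefit from unlabeled data without assumptions on the input
distribution. Their guarantees leave open whether unlabeled data can achieve
anything that more labels could not. We show that they can when the AUC is
averaged over queries. We assume only that the true class-posterior belongs to
a known model and that the class-priors are bounded away from $0$ and $1$.
We construct a model for which one positive and one unlabeled item from each of
$n$ training queries, together with $\nun$ unlabeled items of the test query,
give an expected AUC within $\widetilde O(n^{-1/2})+O(1/\nun)$ of the optimum.
Without items of the test query, no learner can guarantee an AUC above $1/2$
from any number of labels, even on problems whose optimal AUC is $1$.
We also characterize semi-supervised learnability by a scale-sensitive
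dimension. The gap cannot occur if this dimension is bounded over all scales,
and it can occur with arbitrarily slow growth. The results are
information-theoretic, and the separating model is a combinatorial
construction.
\end{abstract}

\section{Introduction}
The \emph{area under the ROC curve} (AUC) is the probability that a positive
item is scored above a negative one \citep{hanley}. In retrieval and
recommendation, it is computed for each query or user and then averaged, and a
ranker trained on some queries is applied to new ones \citep{joachims}.
Labels are expensive in these applications, while unlabeled candidate items are
plentiful.

\citet{sakai} showed how to optimize the AUC with positive and unlabeled (PU)
data, and built a semi-supervised method on this basis. Their thesis is that
unlabeled data help even without the cluster assumption or any similar link
between the input distribution and the labels. They supported it with
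generalization bounds and a comparison of variances.

The general theory of distribution-free learning points the other way.
Unlabeled data are of little worst-case value in binary classification
\citep{bendavid,gopfert}. More generally, for realizable learning with any
bounded pointwise loss, even exact knowledge of the input distribution does not
change which classes are learnable \citep{asilis}. The optimal AUC ranking is
given by the class-posterior, whatever the input distribution is, so one would
expect the same for the AUC. Indeed, with a single query and a known
class-prior, which is the setting of \citet{sakai}, a finite unlabeled sample
can be simulated by mixing positive and negative samples.

In this paper, we show that this expectation fails when there are many queries.
We work with well-specified models and class-priors bounded away from $0$ and
$1$, and place no other restriction on the distributions. Our main result is a
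model that can be learned at a nearly parametric rate from PU data and
unlabeled items of the test query. Without those items, \emph{no learner beats
random guessing in the worst case, however many labels it has}. Thus, unlabeled
data can decide whether a problem is learnable at all.

We then locate this phenomenon. A model is learnable with unlabeled items of
the test query if and only if a dimension $d(\delta)$ is finite at every margin
$\delta>0$. If $d(\delta)$ stays bounded as $\delta\to0$, we prove that a
supervised learner also succeeds. In our separating model, $d(\delta)$ can be
made to grow as slowly as desired, so no weaker upper bound on $d$ would
suffice.

\section{Preliminary}
We first describe the problem and the two kinds of learners.

Let $\cQ$ and $\cX$ be countable sets of \emph{queries} and \emph{items}.
A \emph{model} $\cF$ is a known set of functions
$\eta\colon\cQ\times\cX\to[0,1]$. One unknown member is the class-posterior,
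that is, $\eta(q,x)$ is the probability that $x$ is positive for $q$.
A \emph{task} $\tau=(q,p)$ consists of a query and a distribution $p$ on $\cX$.
Its class-priors and class-conditional distributions are
\begin{align*}
\thetap&:=\sum_x\eta(q,x)p(x), & p_\rP(x)&:=\eta(q,x)p(x)/\thetap,\\
\thetan&:=1-\thetap, & p_\rN(x)&:=(1-\eta(q,x))p(x)/\thetan .
\end{align*}
Tasks are drawn independently from an unknown distribution $\Pi$.
We call $(\eta,\Pi)$, with $\eta\in\cF$, a \emph{problem}.
For $\kappa\in(0,1/2]$, it is \emph{$\kappa$-admissible} if
$\kappa\le\thetap\le1-\kappa$ almost surely.

A \emph{pair} $z=(q,x,x')$ consists of two items under one query. We write
\begin{align*}
\Delta_\eta(z):=\eta(q,x)-\eta(q,x').
\end{align*}
A \emph{comparator} is a function $f$ from pairs to $\{-1,0,1\}$ with
$f(q,x,x')=-f(q,x',x)$. It is \emph{strict} if it is nonzero whenever
$x\ne x'$. A real-valued \emph{scorer} $g$ is identified with the comparator
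$\sign(g(q,x)-g(q,x'))$. With ties counted as one half, the AUC is
\begin{align}
\AUC_\tau(f)
&:=\frac12+\frac12\E_{x\sim p_\rP,\,x'\sim p_\rN}[f(q,x,x')]\notag\\
&\phantom{:}=\frac12+
\frac{\E_{x,x'\sim p}[\Delta_\eta(q,x,x')f(q,x,x')]}{4\thetap\thetan},
\label{eq:auc}
\end{align}
where the second line follows from antisymmetry. Hence the single scorer $\eta$
is optimal for every task.

A learner observes $n$ training tasks. For each of them, it receives the query
and fixed finite numbers of items from $p_\rP$, $p_\rN$, and $p$. It may be
randomized, and its output need not belong to $\cF$.
\begin{itemize}
\item A \emph{supervised} learner returns a scorer
$g\colon\cQ\times\cX\to\mathbb R$, which is evaluated on a new task $(q,p)$.
We allow it unlabeled items of the training tasks, since this only strengthens
our lower bound.
\item A \emph{semi-supervised} learner also receives the query $q$ of the new
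task and $\nun$ independent items from its distribution $p$. It then returns
$g(q,\cdot)$.
\end{itemize}
The \emph{excess risk} is $\cE:=\E[\AUC_\tau(\eta)-\AUC_\tau(g)]$, where the
expectation is over all the data and the new task $\tau$. A model is
\emph{learnable} by one kind of learner if, for all $\kappa$ and $\epsilon>0$,
some learner of that kind has $\cE\le\epsilon$ on every $\kappa$-admissible
problem. Throughout, $C$ denotes universal constants and $\log$ is the natural
logarithm.

\section{Proposed Method}
\label{sec:method}
In this section, we first learn a comparator from PU data and then use
unlabeled items to turn it into a scorer. Neither step needs the class-priors.

\subsection{Learning a Comparator from PU Data}
\label{sec:pu}
Let $\delta\ge0$. Pairs $z_1,\ldots,z_r$ are \emph{$\delta$-shattered} if, for
every $\sigma\in\{\pm1\}^r$, some $\eta\in\cF$ satisfies
\begin{align*}
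\sigma_j\Delta_\eta(z_j)>\delta\qquad(j=1,\ldots,r).
\end{align*}
The \emph{comparison dimension} $d(\delta)$ is the supremum of such $r$.
It is non-increasing in $\delta$, and $d(0)=\sup_{\delta>0}d(\delta)$.

Fix $\delta$ with $d:=\max\{1,d(\delta)\}<\infty$. We say that $\eta$
\emph{decides} $z$ if $|\Delta_\eta(z)|>\delta$. After fixing an order of the
two items in each pair, the signs of $\Delta_\eta$ on decided pairs form a
class of partial concepts of VC dimension $d(\delta)$. The one-inclusion rule
\citep{haussler,alon} therefore maps signed pairs to a strict comparator, with
the following guarantee. For every $\eta\in\cF$ and every distribution on pairs
decided by $\eta$, its expected error after $j$ independent, correctly signed
pairs is at most $d/(j+1)$. We extend the rule arbitrarily to inconsistent
inputs.

Given pairs $z_1,\ldots,z_m$, let $T$ be the least odd integer above
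$18\log(2m)$. Choose a list of $3dT$ indices in $\{1,\ldots,m\}$, each with an
arbitrary sign. Cut the list into $T$ blocks of length $3d$, apply the rule to
each block, and take the majority vote. Let $\cH(z_1,\ldots,z_m)$ be the set of
all strict comparators obtained in this way.

From each training task, we take one \emph{PU pair} $(q,x^\rP,x^\rU)$ with
$x^\rP\sim p_\rP$ and $x^\rU\sim p$. With these pairs $z_1,\ldots,z_n$ and
$m=\lfloor n/2\rfloor$, we maximize the empirical PU-AUC:
\begin{align*}
\widehat f\in\operatorname*{argmax}_{f\in\cH(z_1,\ldots,z_m)}
\sum_{j=m+1}^n f(z_j).
\end{align*}

\subsection{Semi-Supervised Scoring}
\label{sec:sort}
The comparator $\widehat f$ may have cycles. We remove them by using the
unlabeled items of the new task as pivots.

We maintain an ordered partition of $\cX$, starting from one \emph{open} cell.
The unlabeled items are processed in turn. If an item $u$ lies in an open cell
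$A$, we replace $A$ by the three cells
\begin{align*}
\{x\in A:\widehat f(q,x,u)=-1\},\qquad\{u\},\qquad
\{x\in A:\widehat f(q,x,u)=1\},
\end{align*}
in this order. The middle cell is \emph{closed} and the other two are open.
An item that lies in a closed cell is skipped. Finally, $g(q,x)$ is the
position of the cell containing $x$.

\subsection{Discussion about Related Work}
\citet{sakai} rewrote surrogate AUC risks in terms of PU data.
For the zero-one loss, the rewritten risk is affine in the PU-AUC, so the
class-prior is not needed \citep{menon,xie}. We use this fact within each task.
Learnability has been studied for bipartite ranking with a single query
\citep{agarwal} and for ranking a fixed finite set of labels \citep{raman}.

Provable gains from unlabeled data are known for particular input
distributions, or restricted families of them \citep{darnstadt,gopfert}.
\citet{dughmi} give a recent account. Our semi-supervised guarantee is instead
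uniform over all admissible problems. There is no conflict with \citet{asilis},
because the AUC is not a pointwise loss.

Learning a preference function and sorting with it afterwards goes back to
\citet{cohen}, and regret bounds were given by \citet{balcan} and
\citet{ailon}. Section~\ref{sec:sort} is a sampled version of the QuickSort
reduction of \citet{ailon}, and the cancellation in its analysis is theirs.
Section~\ref{sec:pu} uses the compression scheme of \citet{alon}. Our method
is thus assembled from known parts. Our main contribution concerns whether the
second stage is \emph{necessary}. To our knowledge, it was not known whether a
model can be learnable by comparators but not by scorers, even though a scorer
is optimal.

Our construction uses finite coset graphs without short induced cycles.
Such objects were built by \citet{js} and \citet{otto}, and
Lemma~\ref{lem:group} adapts Otto's amalgamation chains. The idea of using them
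in learning theory is due to \citet{brukhim}, who separated two dimensions of
multiclass classification. Encoding such a multiclass example by
$\{0,1\}$-valued posteriors cannot give our separation, as
Theorem~\ref{thm:nogap} shows. We need real-valued posteriors that vary over a
hierarchy of scales.

\section{Theoretical Analyses}
In this section, we first bound the excess risk of the proposed method and then
compare it with all supervised learners.

\subsection{Generalization Error Bound}
The comparison dimension characterizes semi-supervised learnability (see
Appendix~\ref{app:upper} for the proof):
\begin{theorem}
\label{thm:upper}
Let $\delta\ge0$, $d=\max\{1,d(\delta)\}<\infty$, $n\ge2$, and $\nun\ge1$.
On every $\kappa$-admissible problem, the method of Section~\ref{sec:method}
satisfies
\begin{align*}
\cE\le\frac{\delta}{\kappa^2}
+\frac C\kappa\bigg(\sqrt{\frac{d\log^2n}{n}}+\frac1\nun\bigg).
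\end{align*}
Conversely, if $d(\delta)=\infty$ for some $\delta>0$, then every
semi-supervised learner has worst-case excess risk at least $\delta/2$ over the
$(\delta/2)$-admissible problems. Hence $\cF$ is learnable by semi-supervised
learners if and only if $d(\delta)<\infty$ for all $\delta>0$.
\end{theorem}
In particular, negative labels and class-priors are never needed for
semi-supervised learnability.

\subsection{Separation from Supervised Learning}
The following is our main result. The model is described in
Section~\ref{sec:model}, and the proof is completed in
Appendices~\ref{app:group} and~\ref{app:sep}.
\begin{theorem}
\label{thm:main}
Let $\omega\colon(0,1)\to[56,\infty)$ be any function with
$\omega(\delta)\to\infty$ as $\delta\to0$. There is a model $\cF$ with the
following properties.
\begin{enumerate}
\item[(a)] We have $d(\delta)\le\omega(\delta)$ for all $\delta\in(0,1)$.
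Hence $\cF$ is learnable by semi-supervised learners.
\item[(b)] For every $n$, every supervised learner, every $\theta\in(0,1)$, and
every $\epsilon>0$, there is a problem in which all tasks have $\thetap=\theta$
and $\AUC_\tau(\eta)=1$, while
\begin{align*}
\E[\AUC_\tau(g)]\le\frac12+\epsilon .
\end{align*}
This holds even if the learner is given $\theta$ and the exact distributions
$p$, $p_\rP$, and $p_\rN$ of all $n$ training tasks.
\end{enumerate}
\end{theorem}
For example, take $\omega(\delta)=56+\log(1/\delta)$ and apply
Theorem~\ref{thm:upper} with $\delta=1/n$. Since $\cE\le1$, the first term can
be absorbed, and the proposed method achieves
\begin{align*}
\cE\le\frac C\kappa\bigg(\sqrt{\frac{\log^3n}{n}}+\frac1\nun\bigg)
\end{align*}
on all $\kappa$-admissible problems. Over the same problems, every supervised
learner has worst-case excess risk at least $1/2$.

In the problems used for (b), $p$ is a function of $q$. For all problems of
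this form, a learner that knows the marginal distribution of $(q,x)$ can draw
its own pivots in advance and return an ordinary scorer. Thus, for the
query-averaged AUC, knowing the marginal distribution changes which models are
learnable.

\subsection{When Unlabeled Data Can Be Dispensed With}
The condition $\omega(\delta)\to\infty$ in Theorem~\ref{thm:main} cannot be
removed (see Appendix~\ref{app:nogap} for the proof):
\begin{theorem}
\label{thm:nogap}
Let $d=\max\{1,d(0)\}<\infty$ and $n\ge2$. There is a supervised learner that
uses one positive and one negative item from each training task and satisfies
\begin{align*}
\cE\le\frac C\kappa\bigg(\frac{d\log^2n}{n}\bigg)^{1/3}
\end{align*}
on every $\kappa$-admissible problem.
\end{theorem}
This is not a uniform convergence statement, because $d(0)$ does not restrict
the patterns of ties. If all members of $\cF$ take values in one finite set,
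then $d(0)=d(\delta)$ for small $\delta>0$. For such models, which include all
models of deterministic labels, Theorems~\ref{thm:upper} and~\ref{thm:nogap}
show that the two kinds of learnability coincide. We do not claim that the
exponent $1/3$ is optimal.

\section{Construction of the Model}
\label{sec:model}
In this section, we define the model of Theorem~\ref{thm:main}.

Take an oriented graph of large girth in which every linear order gets about
half of the edges wrong. Let a task consist of one edge, whose upper end is
positive and whose lower end is negative. A learner that sees both items can
read the answer from the graph, whereas a scorer must commit to an order.
So far, this relies on a distributional assumption, namely that $p$ is
supported on an edge. The difficulty is to define $\eta$ on all other items so
that \emph{arbitrary} pairs are learnable as well.

We let $\eta$ decay with the distance from the positive item, and set it to
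zero on items of lower height. Two items that are close, relative to the radius
of decay, can then be decided only according to their heights. To handle two
distant items, we interlock the graphs of different queries so that such pairs
cannot be flipped independently. To handle intermediate distances, we let the
radius encode information about the preceding queries.

\subsection{Interlocked Graphs}
We obtain the graphs from the following groups. We write $\beta\setminus c$ for
$\beta\setminus\{c\}$.
\begin{lemma}
\label{lem:group}
Let $\Sigma$ be a finite set of colors, and let $h\ge2$ and $N_c\ge1$
$(c\in\Sigma)$ be integers. There is a finite group $G_\Sigma$, generated by
subgroups $G_{\{c\}}$ of order $h$, with the following properties. Here,
$G_\beta$ is the subgroup generated by the $G_{\{c\}}$ with $c\in\beta$.
\begin{enumerate}
\item[(i)] $G_\beta$ depends only on $h$ and $(N_c)_{c\in\beta}$.
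\item[(ii)] There is a homomorphism $\pi_\beta\colon G_\Sigma\to G_\beta$ that
is the identity on $G_{\{c\}}$ for $c\in\beta$ and trivial on $G_{\{c\}}$ for
$c\notin\beta$. Moreover, $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$.
\item[(iii)] Let $Y_\beta$ be the graph whose vertices of color $c\in\beta$ are
the left cosets of $G_{\beta\setminus c}$ in $G_\beta$, two distinct vertices
being adjacent if they intersect. Then $Y_\beta$ has no induced cycle of length
at least four with at most $N_c$ vertices of each color $c$.
\end{enumerate}
\end{lemma}

Fix integers $k\ge1$ and $\lambda\ge2$, and an integer $h\ge2$ with
$h>k^2\log(h+1)$. We build a finite model on the queries $1,\ldots,k$.
Give query $i$ its own set $\beta_i$ of two colors, and let
$\Sigma=\beta_1\cup\cdots\cup\beta_k$. For $i=1,\ldots,k$ in turn, define
\begin{align*}
M_i:=\prod_{j<i}|G_{\beta_j}|,\qquad L_i:=\lambda^{M_i},\qquad
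N_c:=10L_i\quad(c\in\beta_i).
\end{align*}
This is not circular, by (i).

Let $\Gamma_i$ be the subgraph of $Y_\Sigma$ induced by the colors in
$\beta_i$. Its vertices are the items of query $i$, and $\dist$ denotes its
graph distance. It is connected, because the two subgroups
$G_{\Sigma\setminus c}$ with $c\in\beta_i$ generate $G_\Sigma$.
Let $B_i:=Y_{\beta_i}$ and $\pi_i:=\pi_{\beta_i}$. Applied to cosets, $\pi_i$
is a graph homomorphism $\Gamma_i\to B_i$. Both graphs are bipartite and a
shortest cycle is induced, so both have girth greater than $20L_i$ by (iii).
By (ii), the edges of $B_i$ correspond bijectively to the elements of
$G_{\beta_i}$, and $B_i$ is $h$-regular.

We orient $B_i$, calling one end of each edge \emph{upper}, so that
\begin{align}
\label{eq:hard}
\text{every linear order agrees with at most a fraction }
\tfrac12+\tfrac1k\text{ of the edges.}
\end{align}
A random orientation works, as in \citet{erdos}. To see this, let $V$ be the
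number of vertices. An acyclic orientation is determined by its out-degrees,
since two orientations with equal out-degrees differ on a union of directed
cycles. Linear orders therefore induce at most $(h+1)^V$ orientations.
There are $hV/2$ edges, so by Hoeffding's inequality each of these violates
\eqref{eq:hard} with probability at most $e^{-hV/k^2}<(h+1)^{-V}$.
We orient $\Gamma_i$ by pulling back along $\pi_i$.

\subsection{Class-Posteriors}
Each $s\in G_\Sigma$ lies in exactly two vertices of $\Gamma_i$. They form an
edge $e_i(s)$, with upper end $x_i^+(s)$ and lower end $x_i^-(s)$.

The \emph{rise} of a walk is its number of upward steps minus its number of
downward steps. A closed walk shorter than the girth spans a tree and has rise
zero. Hence, in $B_i$, walks of length at most $10L_i$ with the same endpoints
have the same rise. For vertices $t,x$ of $\Gamma_i$, let $\chi(t,x)=1$ if
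there is such a walk from $\pi_i(t)$ to $\pi_i(x)$ with non-negative rise, and
$\chi(t,x)=0$ otherwise. This has two properties:
\begin{enumerate}
\item[(H1)] $\chi(t,x)$ depends only on $\pi_i(t)$ and $\pi_i(x)$.
\item[(H2)] If a walk of length at most $10L_i$ leads from $t$ to $x$ in
$\Gamma_i$, then $\chi(t,x)=1$ if and only if its rise is non-negative.
\end{enumerate}

Order each $G_{\beta_j}$ arbitrarily. Call $(\pi_1(s),\ldots,\pi_k(s))$ the
\emph{address} of $s$, and order addresses lexicographically.
Let $\rho_i(s)\in\{1,\ldots,M_i\}$ be the lexicographic rank of
$(\pi_1(s),\ldots,\pi_{i-1}(s))$, and define the radius
\begin{align*}
R_i(s):=\lambda^{\rho_i(s)}\in[\lambda,L_i].
\end{align*}
Thus $R_i(s)$ is non-decreasing in the address, and it determines $\pi_j(s)$
for all $j<i$. Finally, let $\cF_{k,\lambda}:=\{\eta_s:s\in G_\Sigma\}$, where
\begin{align}
\label{eq:eta}
\eta_s(i,x):=\chi(t,x)\max\bigg\{0,\,1-\frac{\dist(t,x)}{R_i(s)}\bigg\},
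\qquad t=x_i^+(s).
\end{align}
By (H2), $\eta_s(i,x_i^+(s))=1$ and $\eta_s(i,x_i^-(s))=0$.

The key property is that the dimension at margin $2/\lambda$ does not grow with
the number of queries.
\begin{lemma}
\label{lem:dim}
The model $\cF_{k,\lambda}$ satisfies $d(0)\le7k$, and $d(\delta)\le56$ for all
$\delta\ge2/\lambda$.
\end{lemma}

For each $k$, choose $\lambda_k$ so large that $\omega(\delta)\ge7k$ for all
$\delta<2/\lambda_k$. Give the models $\cF_{k,\lambda_k}$ disjoint sets of
queries, and number the vertices of each graph by elements of $\cX=\mathbb N$.
Extend every function by zero to all other queries and items. The model of
Theorem~\ref{thm:main} is $\cF:=\bigcup_{k\ge1}\cF_{k,\lambda_k}$.

\section{Conclusions}
We studied the query-averaged AUC for well-specified models with class-priors
bounded away from $0$ and $1$. With no further distributional assumption,
unlabeled items of the test query can make the difference between a nearly
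parametric rate and random guessing. We characterized semi-supervised
learnability by the comparison dimension, and showed that the gap disappears
when this dimension is bounded over all margins. The separating model is
artificial, and we make no claim about computational efficiency. It remains
open to characterize supervised learnability when $d(\delta)$ is finite but
unbounded, and to decide whether the gap occurs for models used in practice.

\appendix

\section{Proof of the Generalization Error Bound}
\label{app:upper}
Here, we prove Theorem~\ref{thm:upper} through three lemmas.
Let $f^*:=\sign\Delta_\eta$. For a random pair $z$, define
\begin{align*}
\err_\delta(f):=\Pr[\,|\Delta_\eta(z)|>\delta\text{ and }f(z)\ne f^*(z)\,].
\end{align*}
The first lemma is a standard compression argument \citep{littlestone,alon}.

\begin{lemma}
\label{lem:cand}
The set $\cH=\cH(z_1,\ldots,z_m)$ satisfies $\log|\cH|\le Cd\log^2(2m)$.
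For each $\eta\in\cF$, some $f\in\cH$ agrees with $f^*$ on all $z_j$ decided by
$\eta$. If the $z_j$ are independent copies of $z$, then
$\E[\min_{f\in\cH}\err_\delta(f)]\le Cd\log^2(2m)/m$.
\end{lemma}
\begin{proof}
Let $l=3dT$. There are $(2m)^l$ signed lists, which gives the first claim.

The second claim is trivial if no $z_j$ is decided. Otherwise, under any
distribution on the decided $z_j$, the one-inclusion rule with $3d$ examples
has expected error below $1/3$. By the finite minimax theorem, there is a
distribution on correctly signed blocks under which each decided $z_j$ is
misclassified with probability at most $1/3$. The majority of $T$ independent
blocks errs on $z_j$ with probability at most $e^{-T/18}<1/m$. Hence some
majority is correct on all decided $z_j$.

The last claim is trivial if $m<2l$. Otherwise, fix a signed list. Its
comparator is independent of the pairs whose indices are not listed, and there
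are at least $m/2$ of these. The probability that it has $\err_\delta>\epsilon$
but errs on none of the decided ones is at most $e^{-\epsilon m/2}$. Thus
\begin{align*}
\Pr\Big[\min_{f\in\cH}\err_\delta(f)>\epsilon\Big]\le(2m)^le^{-\epsilon m/2},
\end{align*}
and integrating this tail bound proves the claim.
\end{proof}

The next lemma also covers \emph{PN pairs} $(q,x^\rP,x^\rN)$, which are used in
Appendix~\ref{app:nogap}.
\begin{lemma}
\label{lem:select}
Let $z$ be the PU pair, or the PN pair, of a random task in a
$\kappa$-admissible problem. Let $\cH$ be a fixed finite set of comparators,
and let $\widehat f\in\cH$ maximize the sum of $f$ over $n'$ independent copies
of $z$. Then
\begin{align*}
\E[\AUC_\tau(f^*)-\AUC_\tau(\widehat f)]\le\frac\delta{\kappa^2}
+\frac1\kappa\bigg(\min_{f\in\cH}\err_\delta(f)
+\sqrt{\frac{\log|\cH|}{2n'}}\bigg).
\end{align*}
\end{lemma}
\begin{proof}
Within a task, the items $(x,x')$ of $z$ have probability
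$p(x)p(x')\psi(x,x')/\zeta$. For PU pairs, $\psi=\eta(q,x)$ and
$\zeta=\thetap$. For PN pairs, $\psi=\eta(q,x)(1-\eta(q,x'))$ and
$\zeta=\thetap\thetan$. In both cases, $\zeta\ge\kappa/2$ and
$\psi(x,x')-\psi(x',x)=\Delta_\eta$. Therefore
\begin{align*}
J_\tau(f):=\E[f(z)\mid\tau]=\frac1{2\zeta}\E_{x,x'\sim p}[\Delta_\eta f].
\end{align*}
Since $\zeta/(\thetap\thetan)\le1/\kappa$, Eq.~\eqref{eq:auc} gives
\begin{align}
\label{eq:transfer}
\AUC_\tau(f^*)-\AUC_\tau(f)\le\frac{J_\tau(f^*)-J_\tau(f)}{2\kappa}.
\end{align}
Moreover, $J_\tau(f^*)-J_\tau(f)\le
\zeta^{-1}\E_{x,x'\sim p}[|\Delta_\eta|\,1\{f\ne f^*\}]$.
We bound $|\Delta_\eta|$ by $\delta$ on undecided pairs, and by
$\psi(x,x')+\psi(x',x)$ on decided pairs. For $J:=\E_\tau J_\tau$, this yields
\begin{align*}
J(f^*)-J(f)\le2\delta/\kappa+2\err_\delta(f).
\end{align*}
Finally, comparators take values in $[-1,1]$, so the sub-Gaussian maximal
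inequality gives
$\E[\max_{f\in\cH}J(f)-J(\widehat f)]\le\sqrt{2\log|\cH|/n'}$.
Combining the last two bounds with Eq.~\eqref{eq:transfer} proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:sort}
Fix a strict comparator $f$ and a task with $\kappa\le\thetap\le1-\kappa$.
The scorer $g$ built from $f$ in Section~\ref{sec:sort} satisfies
$\E[\AUC_\tau(g)]\ge\AUC_\tau(f)-2/(\kappa\nun)$.
\end{lemma}
\begin{proof}
We omit $q$ from the notation. Let $f_j$ be the comparator that, after $j$
pivots, follows the order of the cells across cells and follows $f$ within a
cell. Thus $f_0=f$. Condition on the first $j-1$ pivots. Let $u$ be the next
one, and let $x,x'\sim p$ be independent.

The values $f_j(x,x')$ and $f_{j-1}(x,x')$ differ exactly when $x,x',u$ are
distinct, lie in one open cell, and satisfy $f(x,x')=f(x',u)=f(u,x)$.
On this event, $\Delta_\eta\cdot(f_j-f_{j-1})$ equals
$-2\Delta_\eta(x,x')f(x,x')$. The event is invariant under cyclic shifts of
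$(x,x',u)$, and
\begin{align*}
\Delta_\eta(x,x')+\Delta_\eta(x',u)+\Delta_\eta(u,x)=0 .
\end{align*}
Hence the expected change is zero. By Eq.~\eqref{eq:auc},
$\E[\AUC_\tau(f_j)]=\AUC_\tau(f)$ for all $j$.

Let $W_j:=\sum_Ap(A)^2$, summed over the open cells after $j$ pivots. Among any
three items of an open cell, at least one, when used as the pivot, leaves the
other two without a common open cell. Indeed, we can take a repeated item if
there is one, and otherwise an item that beats exactly one of the other two.
By symmetry and the Cauchy--Schwarz inequality, the conditional expectation of
$W_{j-1}-W_j$ is at least $\frac13\sum_Ap(A)^3\ge\frac13W_{j-1}^2$.
So $w_j:=\E W_j$ satisfies $w_j\le w_{j-1}-w_{j-1}^2/3$, which gives
$w_j\le3/(j+3)$.

The scorer $g$ differs from $f_{\nun}$ only by tying items that share an open
cell. By Eq.~\eqref{eq:auc}, this costs at most
$w_{\nun}/(4\thetap\thetan)\le2/(\kappa\nun)$ in expectation.
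\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The upper bound is trivial if $d\log^2n>n$. Otherwise, condition on the first
$\lfloor n/2\rfloor$ pairs, apply Lemma~\ref{lem:select}, and then use
Lemmas~\ref{lem:cand} and~\ref{lem:sort}.

For the converse, let the pairs $z_j=(q_j,a_j,b_j)$, $j=1,\ldots,r$, be
$\delta$-shattered. Let $\Pi$ be uniform on the tasks $(q_j,p_j)$, where $p_j$
is uniform on $\{a_j,b_j\}$. Draw $\sigma\in\{\pm1\}^r$ uniformly, and let
$\eta$ be its witness. All class-priors then lie in $[\delta/2,1-\delta/2]$.

Let $l$ be the total number of labeled items that the learner receives.
Condition on the training indices, on the learner's random choices, and on all
unlabeled items, including a sample for each possible test task. These are
independent of $\sigma$. Each labeled item has two possible values. Hence the
vector $(f_1,\ldots,f_r)$ of the learner's comparisons on the $r$ possible test
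tasks ranges over at most $2^l$ values. By the maximal inequality,
$\E[r^{-1}\sum_j\sigma_jf_j]\le\sqrt{2l/r}$.
By Eq.~\eqref{eq:auc}, the excess risk on task $j$ is at least
$\delta(1-\sigma_jf_j)/2$. Letting $r\to\infty$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:group}}
\label{app:group}
We follow the method of \citet{otto}. We give the whole argument because we
need a separate bound $N_c$ for each color, together with property (i).

\begin{proof}
Let $G_\emptyset$ be trivial and let $G_{\{c\}}$ be cyclic of order $h$.
Let $F_\beta$ be the free product of the $G_{\{c\}}$ with $c\in\beta$.
We define $G_\beta$ as a finite quotient of $F_\beta$ by induction on $|\beta|$.
The induction hypothesis is that, for $\alpha\subseteq\beta$, both the
inclusion $F_\alpha\to F_\beta$ and the map $F_\beta\to F_\alpha$ that deletes
the other colors descend to the quotients. Their composition is the identity,
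so $G_\alpha$ is a subgroup of $G_\beta$. The deletion map fixes $G_\alpha$ and
sends $G_{\alpha'}$ to $G_{\alpha\cap\alpha'}$, so
$G_\alpha\cap G_{\alpha'}=G_{\alpha\cap\alpha'}$. Thus the hypothesis gives
(ii). All claims are trivial for $|\beta|\le1$, so let $|\beta|\ge2$.

\emph{Definition of $G_\beta$.}
A \emph{$\beta$-chain} is a sequence $(c_1,w_1),\ldots,(c_m,w_m)$ with $m\ge1$,
$c_j\in\beta$, $c_j\ne c_{j+1}$, and $w_j\in G_{\beta\setminus c_j}$, in which
each color $c$ occurs at most $N_c$ times. Its $j$th \emph{piece} $Z_j$ is a
copy of $G_{\beta\setminus c_j}$, with the subsets
\begin{align*}
I_j:=G_{\beta\setminus\{c_{j-1},c_j\}}\quad(j>1),\qquad
O_j:=w_jG_{\beta\setminus\{c_j,c_{j+1}\}}\quad(j<m).
\end{align*}
We further require that $I_j\cap O_j=\emptyset$ for $1<j<m$.
The \emph{space} $Z$ of the chain is obtained by identifying $w_jv\in O_j$ with
$v\in I_{j+1}$ for all $j$ and $v$. In $Z$, only consecutive pieces meet.

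The group $G_{\{c\}}$ acts on $Z$ as follows. It acts by right multiplication
on each piece with $c_j\ne c$, and it fixes all remaining points. If two such
pieces overlap, then $G_{\{c\}}$ lies in the subgroup along which they are
glued, so the two actions agree. Hence $F_\beta$ acts on $Z$. We define
$G_\beta$ as the quotient of $F_\beta$ by the words that act trivially on the
spaces of all $\beta$-chains. There are finitely many chains, so $G_\beta$ is
finite, and (i) is clear.

\emph{The induction hypothesis.}
It suffices to treat $\alpha=\beta\setminus c$. The deletion map descends,
because the space of a chain of length one with color $c$ is $G_\alpha$, on
which $G_{\{c\}}$ acts trivially.

For the inclusion, we must show that a word of $F_\alpha$ that is trivial in
$G_\alpha$ acts trivially on every $F_\alpha$-orbit $\Omega$ in the space of a
$\beta$-chain. We may assume that $|\alpha|\ge2$, since otherwise
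$F_\alpha=G_\alpha$. If $\Omega$ meets a piece of color $c$, then $\Omega$ is
that piece, with the regular action of $G_\alpha$, and we are done.

Otherwise, call a left coset of $G_{\alpha\setminus c_j}$ in $Z_j$ a
\emph{fragment}. The orbit $\Omega$ is a union of fragments connected by their
overlaps. By the intersection property inside $G_{\beta\setminus c_j}$, a
fragment of $Z_j$ meets $O_j$ in at most one left coset of
$G_{\alpha\setminus\{c_j,c_{j+1}\}}$, and then in the whole coset. This coset
lies in a single fragment of $Z_{j+1}$. The same holds for $I_j$ and $Z_{j-1}$.
Therefore $\Omega$ consists of one fragment from each piece in a consecutive
run. The two overlaps of an inner fragment are disjoint, since they lie in
$I_j$ and $O_j$.

Choose a base point $y_j$ in each of these fragments, inside its overlap with
the preceding fragment if there is one. Identify the fragment with
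$G_{\alpha\setminus c_j}$ by $v\mapsto y_jv$. This identifies $\Omega$,
together with its action, with the space of an $\alpha$-chain, whose elements
are $y_j^{-1}y_{j+1}$ computed in $Z_j$ (the last element is arbitrary).
The word acts trivially on this space by the definition of $G_\alpha$.

\emph{Property (iii).}
Suppose that $v_1,\ldots,v_m$ is such an induced cycle, with colors $c_j$ and
indices modulo $m$. Consecutive colors differ, because distinct cosets of one
subgroup are disjoint. Choose $s_j\in v_{j-1}\cap v_j$, and put
$w_j:=s_j^{-1}s_{j+1}\in G_{\beta\setminus c_j}$. Then
$s_jI_j\subseteq v_{j-1}$ and $s_jO_j\subseteq v_{j+1}$. These sets are
disjoint, since the cycle is induced and $m\ge4$. Thus $(c_j,w_j)_{j=1}^m$ is a
$\beta$-chain. In its space, $w_1\cdots w_m$ moves the identity of $Z_1$ to a
point of $Z_m$, which is disjoint from $Z_1$. This contradicts
$w_1\cdots w_m=1$ in $G_\beta$.
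\end{proof}

\section{Proof of the Separation}
\label{app:sep}
Here, we prove Lemma~\ref{lem:dim} and then Theorem~\ref{thm:main}.
The three lemmas below concern $\cF_{k,\lambda}$. If
$\Delta_{\eta_s}(z)\ne0$, we call the item of $z$ with the larger posterior the
\emph{winner} under $s$.

\begin{lemma}
\label{lem:one}
At most $7$ pairs with the same query are $0$-shattered.
\end{lemma}
\begin{proof}
Suppose that the pairs $(i,a_j,b_j)$, $j=1,\ldots,8$, are $0$-shattered.
Take one witness $s$ for each of the $2^7$ patterns in which $a_1$ wins.
For these witnesses, $t=x_i^+(s)$ is within distance $L_i$ of $a_1$. Each of
the items $a_j,b_j$ with $j\ge2$ wins under one of them, so it is within
distance $2L_i$ of $a_1$.

By the girth bound, the ball of radius $2L_i$ around $a_1$ is a tree whose
distances are those of $\Gamma_i$. Let $H(x)$ be the rise of the path from
$a_1$ to $x$. By (H2), $\chi(t,x)=1\{H(x)\ge H(t)\}$ on this tree. As $t$
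varies, the vector $(\chi(t,a_j),\chi(t,b_j))_{j=2}^8$ therefore takes at most
$15$ values. The vertices strictly closer to $a_j$ than to $b_j$ form one side
of an edge of the tree. Hence the vector
$(1\{\dist(t,a_j)<\dist(t,b_j)\})_{j=2}^8$ takes at most $8$ values.

By Eq.~\eqref{eq:eta}, these two vectors determine all winners. If the two
values of $\chi$ differ, the item with value $1$ wins, and otherwise the closer
item wins. This gives $2^7\le15\cdot8$, which is false.
\end{proof}

For a pair $(i,a,b)$, we say that $s$ \emph{leans to} $a$ if $t=x_i^+(s)$
satisfies
\begin{align*}
\dist(t,a)\le L_i\quad\text{and}\quad\dist(t,b)\ge\dist(t,a)+2 .
\end{align*}
Leaning to $b$ is defined symmetrically.

\begin{lemma}
\label{lem:cross}
Let $(i,a,b)$ and $(j,a',b')$ be pairs with $i\ne j$. Among the four choices of
$(x,x')\in\{a,b\}\times\{a',b'\}$, there is one such that no $s$ leans to $x$
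in the first pair and to $x'$ in the second.
\end{lemma}
\begin{proof}
Suppose that each choice has such an element $s$. Let $A_a$ be the vertex set
of the shortest paths in $\Gamma_i$ from $x_i^+(s)$ to $a$, for the two
elements $s$ that lean to $a$. Define $A_b$ in $\Gamma_i$, and $A'_{a'}$ and
$A'_{b'}$ in $\Gamma_j$, in the same way. Each of the four sets is connected.

The function $\dist(\cdot,b)-\dist(\cdot,a)$ does not decrease along a shortest
path towards $a$. It is therefore at least $2$ on $A_a$, and similarly at most
$-2$ on $A_b$. It changes by at most $2$ along an edge, so $A_a$ and $A_b$ are
disjoint and have no edge between them. This also holds in $Y_\Sigma$, because
$\Gamma_i$ is an induced subgraph. The same applies to $A'_{a'}$ and $A'_{b'}$.
On the other hand, each $A_x$ is joined by an edge to each $A'_{x'}$, since the
corresponding $s$ lies in both $x_i^+(s)$ and $x_j^+(s)$.

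The union of the four sets has at most $4L_i+2\le10L_i$ vertices in $\Gamma_i$,
and likewise for $\Gamma_j$. By Lemma~\ref{lem:group}(iii), it induces a
chordal graph. In a chordal graph, every inclusion-minimal set separating two
given vertices is a clique \citep{dirac}. Here $A'_{a'}\cup A'_{b'}$ separates
$a$ from $b$. Any separating subset must meet both $A'_{a'}$ and $A'_{b'}$,
because each of them connects $A_a$ to $A_b$. Such a subset is not a clique,
which is a contradiction.
\end{proof}

\begin{lemma}
\label{lem:many}
If $\delta\ge2/\lambda$, then at most $8$ pairs with distinct queries are
$\delta$-shattered.
\end{lemma}
\begin{proof}
We may assume that $\delta<1$. First consider one pair $(i,a,b)$ and an element
$s$ for which the two posteriors differ by more than $\delta$. Write
$t=x_i^+(s)$, $R=R_i(s)$, and $D=\dist(a,b)$. Let $x$ be the winner and $y$ the
other item. Then $\chi(t,x)=1$ and $\dist(t,x)\le R-1$. By Eq.~\eqref{eq:eta},
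\begin{align}
\label{eq:lean}
\chi(t,y)=1\quad\Longrightarrow\quad\dist(t,y)-\dist(t,x)>\delta R\ge2,
\end{align}
in which case $s$ leans to the winner. We distinguish three types of radius.
\begin{itemize}
\item \emph{Small}: $R\le D/2$. Then $\dist(t,y)\ge D-(R-1)\ge R+1$, so $s$
leans to the winner.
\item \emph{Large}: $R>D/\delta$. Then $\dist(t,y)-\dist(t,x)\le D<\delta R$,
so $\chi(t,y)=0$ by \eqref{eq:lean}. Apply (H2) to the shortest path from $t$
to $x$, and to its continuation by the shortest path from $x$ to $y$. The total
length is less than $2L_i$. It follows that the path from $x$ to $y$ has
negative rise. Hence the winner is determined by the pair alone.
\item \emph{Critical}: $D/2<R\le D/\delta$. Since $2/\delta\le\lambda$, at most
one power of $\lambda$ lies in this range.
\end{itemize}

Now suppose that $9$ pairs with distinct queries are $\delta$-shattered, and
take one witness for each of the $2^9$ patterns. Group the witnesses by their
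vector of $9$ types. Every radius is non-decreasing in the address, so each
type changes at most twice as the address increases. There are thus at most
$19$ groups. If a group has critical pairs, let $i^*$ be the largest of their
queries, and split the group according to the winner at $i^*$. This leaves at
most $38$ groups.

We claim that, for each group and each pair, either the winner is the same for
all members, or every member leans to its winner. For small and large radii,
this was shown above. At $i^*$, it holds by the splitting. It remains to
consider a critical pair $(i,a,b)$ with $i<i^*$. The radius $R_{i^*}(s)$ is
critical for all members, so it is constant on the group. It determines
$\pi_i(s)$, and hence $\pi_i(x_i^+(s))$. By (H1), $\chi(t,a)$ and $\chi(t,b)$
are then constant on the group. If they differ, the winner is constant.
Otherwise both equal $1$, and \eqref{eq:lean} applies. This proves the claim.

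By the claim and Lemma~\ref{lem:cross}, the sign vectors of one group do not
realize all four patterns on any two coordinates. By Sauer's lemma
\citep{sauer}, such a subset of $\{\pm1\}^9$ has at most $10$ elements.
This gives $2^9\le38\cdot10$, which is false.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Subsets of a shattered set are shattered. By Lemma~\ref{lem:one}, a shattered
set has at most $7$ pairs for each query. It involves at most $k$ queries, and
at most $8$ queries when $\delta\ge2/\lambda$, by Lemma~\ref{lem:many}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Every function in $\cF_{k,\lambda_k}$ vanishes on the queries of the other
models. Hence the pairs and the witnesses of a shattered set all belong to one
$\cF_{k,\lambda_k}$. Every item of these pairs must sometimes win, so it is a
vertex of the corresponding graph. By Lemma~\ref{lem:dim}, the set has size at
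most $56\le\omega(\delta)$ if $\delta\ge2/\lambda_k$, and at most
$7k\le\omega(\delta)$ otherwise.

(b) Take $k\ge(n+1)/\epsilon$, and draw $s$ uniformly from the group $G_\Sigma$
of $\cF_{k,\lambda_k}$. Let the posterior be $\eta_s$. Let $\Pi$ be uniform on
the tasks $(i,p_i)$, $i=1,\ldots,k$, where
\begin{align*}
p_i(x_i^+(s))=\theta,\qquad p_i(x_i^-(s))=1-\theta .
\end{align*}
Every task has class-prior $\theta$ and optimal AUC $1$. The distributions $p$,
$p_\rP$, and $p_\rN$ of task $i$ are determined by $e_i(s)$.

Condition on the training queries, the test query $i$, and the learner's random
choices. These are independent of $s$. With probability at least $1-n/k$, the
query $i$ is not a training query, and we consider this case. Condition also on
the coset $sG_{\beta_i}$. For $j\ne i$, the edge $e_j$ is constant on this
coset, since $G_{\beta_i}\subseteq G_{\Sigma\setminus c}$ for $c\in\beta_j$.
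Hence the learner's scorer $g$ is now fixed.

Write $s=s_0u$, where $s_0$ is the unique element of the coset with
$\pi_i(s_0)=1$. Then $u$ is uniform on $G_{\beta_i}$. The map
\begin{align*}
vG_{\beta_i\setminus c}\longmapsto s_0vG_{\Sigma\setminus c}
\qquad(v\in G_{\beta_i},\ c\in\beta_i)
\end{align*}
is a right inverse of $\pi_i$, and it sends the edge $v$ of $B_i$ to
$e_i(s_0v)$. It therefore embeds the oriented graph $B_i$ in $\Gamma_i$, and
$e_i(s)$ is a uniformly random edge of this fixed copy. The AUC of $g$ is the
average of the AUCs of two linear orders that break its ties in opposite ways.
By \eqref{eq:hard}, its conditional expectation is at most $1/2+1/k$.

Altogether, the expected AUC is at most $1/2+(n+1)/k\le1/2+\epsilon$ on average
over $s$, and hence for some $s$.
\end{proof}

\section{Proof of Supervised Learnability}
\label{app:nogap}
Here, we prove Theorem~\ref{thm:nogap}. We use $\delta=0$ throughout, and we
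work with linear orders on $\cQ\times\cX$. If $y_1,y_2,\ldots$ enumerates this
set, an order $\preceq$ is realized by the scorer
$g(y)=\sum_{l:\,y_l\preceq y}2^{-l}$. An order \emph{fails} on the pair
$(q,a,b)$ if it puts $(q,a)$ below $(q,b)$.

\begin{lemma}
\label{lem:couple}
Let $(\eta,z)$ be a finitely supported random variable with
$\Delta_\eta(z)>0$. Suppose that every order fails on $z$ with probability at
least $\epsilon$. Then $(\eta,z)$ can be coupled with a copy $(\eta',z')$ of
itself so that $\Pr[\Delta_{\eta'}(z)<0]\ge\epsilon$.
\end{lemma}
\begin{proof}
Form a bipartite graph on two copies of the support, with vertices weighted by
their probabilities. Join $(\eta,z)$ on the left to $(\eta',z')$ on the right
if $\Delta_{\eta'}(z)<0$. By the max-flow min-cut theorem, the largest mass
$\mu$ of a fractional matching equals the least weight of a vertex cover.

Delete from the support every point that belongs to such a cover on either
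side. The remaining points have probability at least $1-\mu$. Let $g$ be the
sum of their functions $\eta'$. For each remaining $(\eta,z)$, all terms
$\Delta_{\eta'}(z)$ are non-negative and its own term is positive. Hence an
order that refines $g$ fails with probability at most $\mu$, so
$\mu\ge\epsilon$. Extend the fractional matching arbitrarily to a coupling.
\end{proof}

\begin{lemma}
\label{lem:order}
For each $m\ge1$, there is a randomized rule from $m-1$ pairs to orders with the
following property. For every $\eta\in\cF$ and every distribution $\nu$ on
pairs with $\Delta_\eta>0$, the order computed from $m-1$ independent draws
fails on a new draw with probability at most $Cd\log^2(2m)/m$.
\end{lemma}
\begin{proof}
By approximation in total variation, it suffices to treat finitely supported
$\nu$. The orders form a compact metrizable space in the product topology.
A rule assigns a probability measure on this space to each of countably many
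inputs, so the rules form a compact convex set. For each $\nu$, the failure
probability is affine and continuous in the rule. By the minimax theorem for
such payoffs \citep{fan}, it is enough to bound the least failure probability
$\epsilon$ under each finitely supported prior on $(\eta,\nu)$.

Fix a prior. Draw $(\eta,\nu)$ from it, and draw $z=(z_1,\ldots,z_m)$ from
$\nu^m$. Let $z_{-i}$ denote $z$ without its $i$th entry. Let
$\epsilon_i(z_{-i})$ be the least conditional probability, over all orders, of
failing on $z_i$ given $z_{-i}$. By exchangeability,
$\E[\epsilon_i(z_{-i})]=\epsilon$ for all $i$.

We keep $z$ and modify $\eta$ in $m$ steps, while building a set $K$.
After step $i$, the following will hold:
\begin{enumerate}
\item[(1)] $K$ is a uniformly random subset of $\{1,\ldots,i\}$, independent of
$z$;
\item[(2)] $\Delta_\eta(z_j)>0$ for all $j\notin K$;
\item[(3)] $\Pr[\Delta_\eta(z_j)<0]\ge\epsilon/2$ for all $j\le i$.
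\end{enumerate}
This is true for $i=0$ with $K=\emptyset$. In step $i$, condition on
$(z_{-i},K)$. By (1), the conditional law of $z_i$ is its law given $z_{-i}$.
By (2), $\Delta_\eta(z_i)>0$. Lemma~\ref{lem:couple} provides a conditional
copy $(\eta',z_i')$ of $(\eta,z_i)$ such that $\Delta_{\eta'}(z_i)<0$ with
conditional probability at least $\epsilon_i(z_{-i})$. Toss an independent fair
coin. On heads, replace $\eta$ by $\eta'$ and add $i$ to $K$. Before this
update, $(\eta',z_{-i},K)$ and $(\eta,z_{-i},K)$ have the same law. Hence (2)
and (3) are preserved for $j\ne i$. The remaining conditions hold by
construction.

After step $m$, condition on $z$ and let $\cH=\cH(z_1,\ldots,z_m)$.
By Lemma~\ref{lem:cand}, some $f\in\cH$ agrees with the sign of every nonzero
$\Delta_\eta(z_j)$. The set $\{j:f(z_j)=-1\}$ contains every $j$ with
$\Delta_\eta(z_j)<0$, and it is contained in $K$ by (2). By (1), a fixed set of
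size at least $r$ is contained in $K$ with probability at most $2^{-r}$. Thus
\begin{align*}
\Pr\big[\,|\{j:\Delta_\eta(z_j)<0\}|\ge r\;\big|\;z\,\big]\le|\cH|\,2^{-r}.
\end{align*}
Summing over $r$ and using (3), we obtain
$m\epsilon/2\le\E[\log_2|\cH|]+2\le Cd\log^2(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
Let $m=\lceil n^{1/3}(d\log^2n)^{2/3}\rceil$. If $m>n/2$, the bound is trivial
for large $C$. Otherwise, consider the $3^m$ ways to keep, reverse, or discard
each of the first $m$ PN pairs. For each of them, apply the rule of
Lemma~\ref{lem:order} for the resulting number of pairs. Let $\cH'$ be the set
of orders obtained.

One of these ways discards exactly the pairs with $\Delta_\eta=0$ and orients
the others so that $\Delta_\eta>0$. Let $\gamma$ be the probability that a PN
pair has $\Delta_\eta\ne0$. The number $S$ of retained pairs is binomial with
parameters $m$ and $\gamma$. Given $S$, they are independent draws from the law
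of an oriented untied pair. Since $\E[\gamma/(S+1)]\le1/(m+1)$,
Lemma~\ref{lem:order} gives
\begin{align*}
\E\Big[\min_{f\in\cH'}\err_0(f)\Big]
\le\gamma\,\E\bigg[\frac{Cd\log^2(2m+2)}{S+1}\bigg]
\le\frac{Cd\log^2(2m+2)}{m+1}.
\end{align*}
Select a member of $\cH'$ with the remaining $n-m\ge n/2$ pairs.
By Lemma~\ref{lem:select},
\begin{align*}
\cE\le\frac C\kappa\bigg(\frac{d\log^2n}{m}+\sqrt{\frac mn}\bigg),
\end{align*}
and the choice of $m$ gives the theorem.
\end{proof}

\end{document}
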